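\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\NNF}{\mathsf{NNF}}
\newcommand{\Ts}{\mathsf{CNF_{Ts}}}
\newcommand{\PG}{\mathsf{CNF_{PG}}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sref}[1]{\S\ref{#1}}

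\title{On the Limits of Propagation-Checkable CNF Conversion\\ for SAT Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AllSAT solver usually handles a non-CNF formula through a CNF encoding. It lists partial assignments that, together with some assignment to the auxiliary atoms, satisfy every clause. Masina, Spallitta and Sebastiani showed that the encoding affects how many assignments are needed, and proposed to apply the Plaisted--Greenbaum transformation after conversion into NNF. This leaves open whether some encoding, after some preprocessing, can bring that number close to the number of implicants needed to cover the formula.

We answer this question unconditionally for \emph{checkable} encodings, those in which unit propagation rejects every total non-model. The Tseitin and Plaisted--Greenbaum encodings are checkable. On the positive side, every checkable encoding is matched, at polynomial cost, by the NNF-based encoding of an equivalent formula. On the negative side, we construct two families of polynomial-size formulas (DAGs) on $n$ atoms: (i)~the first has only quasi-polynomially many prime implicants, yet every polynomial-size checkable encoding needs $2^{n-o(n)}$ partial assignments; (ii)~the second is covered by quasi-polynomially many \emph{disjoint} implicants, yet every such encoding needs $2^{\sqrt n/\mathrm{polylog}\,n}$. For both families, a polynomial-size encoding that is not checkable needs only quasi-polynomially many. Raising the exponent in (ii) to $\sqrt n(\log n)^{\omega(1)}$ would prove $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$. The proof of (i) rests on a container theorem for monotone circuits.
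\end{abstract}

\section{Introduction}

SAT enumerators describe large sets of models by short partial assignments. Most of them accept a partial assignment when substituting it into the formula yields ``true''. This test is called \emph{verification}. It is cheap, but it may miss assignments that \emph{entail} the formula, that is, its implicants~\cite{Seb}. Which assignments are missed depends on how the formula is written and on how it is converted into Conjunctive Normal Form (CNF).

Masina, Spallitta and Sebastiani~\cite{MSS} studied the second source of loss. They showed that the transformations of Tseitin~\cite{Tse} and of Plaisted and Greenbaum~\cite{PG} discard verifying assignments, and that nothing is discarded if the latter is applied after conversion into Negation Normal Form (NNF). Their encoding does not recover the implicants that the input formula already fails to verify~\cite{Seb}. One may hope to recover enough of them by rewriting the formula first, or by a cleverer encoding. An enumerator does not need \emph{all} short implicants, but only a set of moderate size that covers the models. Does a small encoding that supports such a set always exist, if we allow unlimited time to find it?

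\paragraph{Contributions.}
We answer this question for the encodings in which unit propagation finds a conflict whenever all the original atoms are assigned and the formula is false. We call them \emph{checkable}. The transformations above produce checkable encodings, whatever rewriting precedes them. The results extend to encodings for which finding the conflict also requires learning short clauses.

First, on the positive side, the encoding of~\cite{MSS} is universal for this class. Every checkable encoding can be turned into an equivalent NNF formula of polynomial size that keeps all of its verifying assignments (Theorem~\ref{th:universal}).

Second, on the negative side, this class can fail almost completely. Our main result (Theorem~\ref{th:main}) gives explicit polynomial-size formulas on $n$ atoms with the following properties:
\begin{itemize}
\item they have only $2^{\mathrm{polylog}\,n}$ prime implicants, which bounds the output of any enumerator that lists distinct minimal entailing assignments;
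\item with any polynomial-size checkable encoding, any verification-based enumerator must list $2^{n-o(n)}$ assignments, almost as many as there are total assignments;
\item there is a polynomial-size encoding, not checkable, for which $2^{\mathrm{polylog}\,n}$ verifying assignments suffice.
\end{itemize}
The lower bound uses no complexity assumption and does not depend on the search strategy.

Third, we treat disjoint enumeration. For a second family, $2^{\mathrm{polylog}\,n}$ disjoint implicants cover the models, whereas polynomial-size checkable encodings need $2^{\sqrt n/\mathrm{polylog}\,n}$ assignments (Theorem~\ref{th:disjoint}). Up to polylogarithmic factors in the exponent, this is the best bound that can be obtained without proving $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$ (Theorem~\ref{th:barrier}).

\paragraph{Previous works.}
It is known that a formula verified by \emph{all} implicants may have to be superpolynomially larger than an unrestricted one~\cite{IKL,Juk}. For monotone functions, similar bounds hold when each prime implicant may be extended by a few negative literals~\cite{JL}. These results work by reduction to monotone circuit lower bounds. A bound of $2^{n-o(n)}$ needs more, because the enumerator may assign, say, 99\% of the atoms, and may choose them differently for each model. We handle this freedom with a container theorem for the inputs rejected by a small monotone circuit (Theorem~\ref{th:containers}). Its proof runs Razborov's approximation method~\cite{Raz} inside a container algorithm of Campos and Samotij~\cite{CS}.

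\paragraph{Organization.}
Definitions and tools are collected in \sref{sec:background}. Checkable encodings are introduced and reduced to NNF formulas in \sref{sec:reach}. The lower bounds for non-disjoint and disjoint enumeration are proved in \sref{sec:nondisjoint} and \sref{sec:disjoint}. Related work is discussed in \sref{sec:related}, and open questions in \sref{sec:conclusions}. Appendix~\ref{app} contains the proofs of the auxiliary lemmas.

\section{Background}\label{sec:background}

Logarithms are binary, $[m]=\{1,\dots,m\}$, and \emph{quasi-polynomial} means $2^{(\log n)^{O(1)}}$.

\subsection{Formulas, encodings and enumeration}

\paragraph{Formulas.}
As in~\cite{MSS}, formulas are DAGs built from atoms, constants, negation and binary connectives. Their size is the number of nodes and arcs. Formulas are over a set $\A$ of $n$ atoms, not all of which need occur. An NNF formula has internal nodes $\wedge$ and $\vee$, and its leaves are literals or constants.

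\paragraph{Verification and entailment.}
A partial assignment $\mu$ is a consistent set of literals. It \emph{entails} $\varphi$, or is an \emph{implicant} of $\varphi$, if all its total extensions are models of $\varphi$. An inclusion-minimal implicant is \emph{prime}. The assignment $\mu$ \emph{verifies} $\varphi$ if substituting $\mu$ and propagating constants gives $\top$. For an NNF formula, this means that the formula is true when the literals of $\mu$ are set to true and all other literal leaves are set to false. Verification implies entailment and is preserved when $\mu$ is extended. The two notions coincide for total assignments.

\paragraph{Encodings and covers.}
An \emph{encoding} of $\varphi(\A)$ is a CNF formula $\psi(\A\cup\B)$ with $\varphi\equiv\exists\B.\psi$. The atoms in $\B$ are its \emph{labels}. Its size $|\psi|$ is the number of clauses and literal occurrences, which we assume to be at least $2$. An assignment $\mu$ on $\A$ \emph{verifies the encoding} if, for some total assignment $\eta^\B$ on $\B$, every clause contains a literal of $\mu\cup\eta^\B$. This is the notion of satisfaction used in~\cite{MSS}.

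A \emph{cover} of $\varphi$ is a set of implicants such that every model extends one of them. It is \emph{disjoint} if its members are pairwise inconsistent. For an encoding $\psi$ of $\varphi$, we write $\cov(\psi)$ for the least size of a cover whose members verify $\psi$. We define $\cov(\Gamma)$ in the same way for a formula $\Gamma\equiv\varphi$. Every verification-based enumerator, disjoint or not, lists at least $\cov(\psi)$ assignments when run on $\psi$.

We write $\Ts$ and $\PG$ for the Tseitin and Plaisted--Greenbaum transformations. They label each sub-formula, and define the label by an equivalence or by the implications required by its polarity, respectively.

\begin{fact}[{\cite[Lemma 1 and Theorem 1]{MSS}}]\label{fact:mss}
The encoding $\PG(\NNF(\varphi))$ has size linear in that of $\varphi$, and it is verified by every assignment that verifies $\varphi$.
\end{fact}

\begin{example}
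Let $\varphi=A_1\wedge\bigwedge_{i=2}^n(A_i\vee\neg A_i)$. The single implicant $\{A_1\}$ covers $\varphi$, whereas $\cov(\varphi)=2^{n-1}$. This gap disappears when $\varphi$ is rewritten as $A_1$. We look for gaps that survive every rewriting of moderate size.\hfill$\diamond$
\end{example}

\subsection{Monotone circuits and their approximation}\label{sec:monotone}

A \emph{monotone circuit} $D$ on a finite set $W$ has binary $\wedge$ and $\vee$ nodes, and its leaves are constants or variables indexed by $W$. We identify inputs with subsets of $W$, and call $J$ a \emph{zero} of $D$ if $D(J)=0$. The \emph{dual} of $D$ exchanges $\wedge$ with $\vee$ and $0$ with $1$. It computes $J\mapsto1-D(W\setminus J)$. An \emph{up-set} is a family of subsets of $W$ closed under supersets, and a \emph{down-set} is one closed under subsets. A \emph{$\tau$-random} set contains each element independently with probability $\tau$.

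Fix an integer $t\ge1$, and call a set \emph{small} if it has at most $2t$ elements. Fix also a random subset $I$ of $W$ and a threshold $\theta\in(0,1)$. A small set $T$ is \emph{forcing} for an up-set $\cU$ if
\[
T\notin\cU\qquad\text{and}\qquad\Pr[I\cup T\in\cU]\ge\theta .
\]
The next lemma is the approximation method~\cite{Raz,AB}, with the probabilistic closure used in~\cite{Ros,CKR}.

\begin{lemma}\label{lem:approx}
Let $D$ be a monotone circuit on $W$ with $s$ nodes and output node $o$. There are up-sets $\cU_v$, one for each node $v$, and a list of at most $s(|W|+1)^{2t}$ pairs $(\cU,T)$, each with $T$ forcing for the up-set $\cU$, such that:
\begin{enumerate}[(a)]
\item no $\cU_v$ has a forcing set, and the minimal members of each $\cU_v$ are small;
\item if $D(J)=0$ and $J\in\cU_o$, then $T\subseteq J$ and $J\notin\cU$ for some listed pair $(\cU,T)$;
\item if $D(L)=1$, then $L$ contains a minimal member of $\cU_o$, or a minimal member of size greater than $t$ of some $\cU_v$.
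\end{enumerate}
\end{lemma}

To count minimal members, we use a weak sunflower lemma that does not require independence.

\begin{lemma}\label{lem:moment}
Let $0<\tau\le1$. Let $\cM$ be a family of sets of the same size $a\le2t$, all containing $T_0$, with $|\cM|>(4t/\tau)^{a-|T_0|}$. Then there is a set $T\supseteq T_0$, properly contained in a member of $\cM$, such that $\cS=\{M\setminus T:T\subseteq M\in\cM\}$ has the following property. If a random set $I$ satisfies
\[
\Pr[Z\subseteq I]\le\tau^{|Z|}\ \text{ for all }Z,\qquad
\Pr[S\subseteq I]\ge\tfrac34\tau^{|S|}\ \text{ for all }S\in\cS,
\]
then $I$ contains a member of $\cS$ with probability greater than $1/4$.
\end{lemma}

Both lemmas follow from standard arguments, given in \sref{app:tools}.

\section{The reach of NNF preprocessing}\label{sec:reach}

In this section, we define our class of encodings and show that it is captured by NNF formulas. We ask only that, once \emph{all} the original atoms are assigned, the solver can recognize a non-model with little effort.

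\begin{definition}
A set of clauses is \emph{$w$-refutable} if there are clauses $C_1,\dots,C_h$ with at most $w$ literals each, $C_h$ being empty, such that for every $i$ unit propagation finds a conflict in the set extended with $C_1,\dots,C_{i-1}$ and the negated literals of $C_i$. An encoding $\psi$ of $\varphi$ is \emph{$w$-checkable} if the residual $\psi|_\eta$ is $w$-refutable for every total non-model $\eta$ of $\varphi$. It is \emph{checkable} if it is $0$-checkable.
\end{definition}

\begin{example}
Let $\eta$ be a total non-model of $\varphi$. In $\Ts(\varphi)$, unit propagation computes all labels bottom-up. In $\PG(\varphi)$, it falsifies the label of each false sub-formula that occurs positively, and makes true the label of each true sub-formula that occurs negatively. In both cases it reaches a conflict. Hence these encodings are checkable, and so is $\PG(\NNF(\varphi))$, with or without the mutual-exclusion clauses of~\cite{MSS}.\hfill$\diamond$
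\end{example}

The definition does not mention partial assignments. It nevertheless constrains them, because unassigning an atom can only add constraints on the labels.

\begin{theorem}\label{th:universal}
There is a constant $c_0$ such that, for every $w$-checkable encoding $\psi$ of $\varphi$, there is an NNF formula $\Gamma\equiv\varphi$ of size at most $|\psi|^{c_0(w+1)}$ with the following property. Every assignment that verifies $\psi$ also verifies $\Gamma$ and $\PG(\Gamma)$.
\end{theorem}

\begin{proof}
Split each clause $K$ of $\psi$ into its part $K^\A$ on $\A$ and its part $K^\B$ on $\B$. For a partial assignment $\mu$, let $\psi^\mu=\{K^\B:K^\A\cap\mu=\emptyset\}$. Then $\mu$ verifies $\psi$ iff $\psi^\mu$ is satisfiable. For total $\eta$ we have $\psi^\eta=\psi|_\eta$.

We build a monotone circuit with inputs $z_K$ that decides whether $\{K^\B:z_K=1\}$ is $w$-refutable, by unrolling unit propagation as in~\cite{BKNW}. For each non-tautological clause $C$ on $\B$ with at most $w$ literals, introduce a statement $(C,\bot)$, and a statement $(C,\ell)$ for each literal $\ell$ on $\B$. They say that propagation from the negation of $C$ yields a conflict, or yields $\ell$. Call a clause $C'$ \emph{available} if $C'=K^\B$ for some $K$ with $z_K=1$, or if $(C',\bot)$ has been derived. The rules are:
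\begin{itemize}
\item derive $(C,\neg\ell)$ for every $\ell\in C$;
\item if $C'$ is available, $\ell\in C'$, and $(C,\neg\ell')$ holds for all $\ell'\in C'\setminus\{\ell\}$, derive $(C,\ell)$;
\item if $C'$ is available and $(C,\neg\ell')$ holds for all $\ell'\in C'$, derive $(C,\bot)$.
\end{itemize}
The set is $w$-refutable iff $(\emptyset,\bot)$ is derivable. The rules are monotone and have total size $|\psi|^{O(w+1)}$. Applying them in parallel reaches a fixed point after at most as many rounds as there are statements. This gives a monotone circuit of size $|\psi|^{O(w+1)}$.

Let $\Gamma$ be the dual circuit, with each $z_K$ replaced by the disjunction $K^\A$. Then $\mu$ verifies $\Gamma$ iff $\psi^\mu$ is not $w$-refutable. A satisfiable set is not $w$-refutable, so every assignment that verifies $\psi$ verifies $\Gamma$. In particular, every model of $\varphi$ satisfies $\Gamma$. By checkability, no non-model does. The claim about $\PG(\Gamma)$ follows from Fact~\ref{fact:mss}.
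\end{proof}

Thus $\cov(\psi)\ge\cov(\Gamma)$, and it suffices to prove lower bounds for NNF formulas. Without checkability, an encoding can simply guess an implicant.

\begin{lemma}\label{lem:guess}
Let $\cT$ be a cover of $\varphi$. Suppose that a circuit of size $s$, with one input for each literal, decides membership in $\cT$. Then $\varphi$ has an encoding of size $O(s+n)$ that is verified by every member of $\cT$.
\end{lemma}

\begin{proof}
For every literal $\ell$ on $\A$, take a label $B_\ell$ and the clause $(\neg B_\ell\vee\ell)$. Add the Tseitin encoding of the condition $\{\ell:B_\ell\text{ is true}\}\in\cT$. An assignment verifies the result iff it extends a member of $\cT$.
\end{proof}

\section{The limits of checkable encodings for non-disjoint enumeration}\label{sec:nondisjoint}

In this section, we prove our main result.

\begin{theorem}\label{th:main}
There is a constant $c$ such that, for all integers $k\ge c$ and $n\ge k^c$, one can construct in time $n^{O(1)}$ a formula $\varphi$ on $n$ atoms with the following properties:
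\begin{enumerate}[(a)]
\item $\varphi$ has at most $n^{k^c}$ prime implicants;
\item $\varphi$ has an encoding $\psi_0$ of size $n^{O(1)}$ with $\cov(\psi_0)\le n^{k^c}$;
\item every NNF formula $\Gamma\equiv\varphi$ of size at most $2^k$ has $\cov(\Gamma)\ge2^{(1-1/k)n}$. The same bound holds for every $w$-checkable encoding $\psi$ of $\varphi$ with $c_0(w+1)\log|\psi|\le k$.
\end{enumerate}
\end{theorem}

For a constant $a\ge0$, take $k=\lceil(\log n)^{a+2}\rceil$. Then the bounds in (a) and (b) are quasi-polynomial, whereas every polynomial-size $w$-checkable encoding with $w\le(\log n)^a$ needs $2^{n-o(n)}$ assignments. Taking $k$ to be a small power of $n$ extends the lower bound to checkable encodings of size $2^{n^{\Omega(1)}}$.

The idea is as follows. We use a monotone test $g$ that accepts a set $Y$ of edges only if $Y$ has nearly its expected density inside every vertex set. Suppose that a small formula for $g$ can typically leave many false atoms unassigned. By double counting, some set $W$, slightly larger than $Y$, can then lose elements in very many ways while the formula remains verified. We show that a small formula must in that case also tolerate a loss that is concentrated inside one vertex set, and this contradicts the density condition.

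\subsection{Containers for monotone circuits}

The following theorem says that the zeros of a small monotone circuit lie in a few sets, the containers. Moreover, a large container yields zeros that are dense in any suitably spread random set.

\begin{theorem}\label{th:containers}
Let $t\ge1$, $\kappa\ge64t$ and $m\ge2$. Let $D$ be a monotone circuit with at most $2^t$ nodes on a set $W$ with $|W|\le m$. Let $L$ be a random subset of $W$ such that
\begin{equation}\label{eq:spread}
\Pr[e\in L]=\sigma\ \text{ for all }e,\qquad
\Pr[T\subseteq L]\le\sigma\kappa^{1-|T|}\ \text{ whenever }1\le|T|\le2t .
\end{equation}
Then there is a family $\cC$ of at most $2^{O(1+t^2m\log m/\kappa)}$ subsets of $W$ such that:
\begin{enumerate}[(a)]
\item every zero of $D$ is contained in a member of $\cC$;
\item for every $C\in\cC$, one can choose for each outcome of $L$ a zero $J_L\subseteq L\cap C$ of $D$ so that $\E|J_L|\ge\sigma(|C|/2-\kappa)$.
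\end{enumerate}
\end{theorem}

\begin{proof}
Put $\tau=32t/\kappa\le1/2$ and $\beta=4t/\tau=\kappa/8$. For a nonempty down-set $\cI$, let $P(\cI)$ be the probability that a $\tau$-random subset of $W$ belongs to $\cI$. Since $\emptyset\in\cI$, we have $P(\cI)\ge(1-\tau)^m\ge e^{-2\tau m}$. Let $I$ be the $\tau$-random set conditioned on belonging to $\cI$. For every $Z\subseteq W$,
\begin{equation}\label{eq:hardcore}
\Pr[Z\subseteq I]=\tau^{|Z|}\,\Pr[I\cup Z\in\cI],
\end{equation}
because both sides equal $\tau^{|Z|}P(\{J:J\cup Z\in\cI\})/P(\cI)$. Throughout the proof, forcing sets refer to the threshold $\theta=1/4$ and to the random set $I$ of the current down-set $\cI$. If $T$ is forcing for $\cU$, then
\[
\cI[\cU,T]=\{J\in\cI:J\cup T\notin\cU\}
\]
is a down-set containing $\emptyset$, and $P(\cI[\cU,T])\le\frac34P(\cI)$.

\emph{Construction.} We build a tree of down-sets, whose root is the family of all subsets of $W$. A tree node is processed in two phases, starting with $\cI$ equal to that node.
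\begin{enumerate}[(i)]
\item While the complement $\overline{\cI}$ of $\cI$ has a forcing set $T$, create the child $\cI[\overline{\cI},T]$, and then remove all supersets of $T$ from $\cI$. The empty set is not forcing for $\overline{\cI}$, so $\cI$ remains a nonempty down-set. Each small set is used at most once.
\item With the resulting $\cI$, apply Lemma~\ref{lem:approx} to $D$. Create the child $\cI[\cU,T]$ for every listed pair $(\cU,T)$. If $\emptyset\notin\cU_o$, add $C=\{e:\{e\}\in\cI\}$ to $\cC$.
\end{enumerate}
Each tree node has at most $(2^t+1)(m+1)^{2t}$ children. From a node to a child, $P$ is multiplied by at most $3/4$. Hence the depth is at most $2\tau m/\ln(4/3)\le7\tau m$, which gives the bound on $|\cC|$.

\emph{Proof of (a).} Let $J$ be a zero of $D$, and take a deepest tree node to which it belongs. If $J$ were removed in phase (i), we would have $T\subseteq J\in\cI$ at that moment, and $J$ would belong to the child just created. So $J\in\cI$ in phase (ii). If $J\in\cU_o$, Lemma~\ref{lem:approx}(b) would again place $J$ in a child. Thus $J\notin\cU_o$, and hence $\emptyset\notin\cU_o$. A container $C$ is therefore added at this node, and $J\subseteq C$ because $\cI$ is a down-set.

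\emph{Counting minimal members.} Fix $C\in\cC$, together with the families $\cI$ and $\cU_v$ of the phase (ii) that added it. Let $\cU$ be $\overline{\cI}$ or one of the $\cU_v$, so that $\cU$ has no forcing set. We claim that, for every set $T_0$ and every $a$ with $|T_0|\le a\le2t$,
\begin{equation}\label{eq:count}
\bigl|\{M\text{ minimal in }\cU:\ |M|=a,\ T_0\subseteq M,\ M\setminus T_0\in\cI\}\bigr|\le\beta^{a-|T_0|}.
\end{equation}
Otherwise, Lemma~\ref{lem:moment} gives $T$ and $\cS$. Each $S\in\cS$ is a small member of $\cI$ and is not forcing for $\overline{\cI}$, so $\Pr[I\cup S\in\cI]>3/4$. By \eqref{eq:hardcore}, $I$ satisfies both hypotheses of that lemma. Hence $\Pr[I\cup T\in\cU]>1/4$. Also $T\notin\cU$, since $T$ is properly contained in a minimal member. Thus $T$ is forcing for $\cU$, a contradiction.

\emph{Proof of (b).} Call the following sets \emph{obstructions}:
\begin{enumerate}[1.]
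\item the small minimal members of $\overline{\cI}$ of size at least $2$;
\item the minimal members of $\cU_o$ that belong to $\cI$;
\item the minimal members of any $\cU_v$ that belong to $\cI$ and have size greater than $t$.
\end{enumerate}
They are all nonempty, because $\emptyset\notin\cU_o$. Obtain $J_L$ from $L\cap C$ by deleting every element of every obstruction contained in $L$. Then $J_L$ contains no obstruction. Since $J_L\subseteq C$ and $J_L$ contains no obstruction of type 1, all its small subsets belong to $\cI$. If $D(J_L)=1$, Lemma~\ref{lem:approx}(a) and (c) would therefore give an obstruction of type 2 or 3 inside $J_L$. Hence $J_L$ is a zero.

It remains to bound the deletions. Let $e\in C$. By \eqref{eq:spread} and \eqref{eq:count} with $T_0=\{e\}$, the probability that $e$ lies in an obstruction of type 1 contained in $L$ is at most
\[
\sum_{a\ge2}\beta^{a-1}\sigma\kappa^{1-a}=\sigma\sum_{a\ge2}8^{1-a}=\sigma/7 .
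\]
For types 2 and 3, use \eqref{eq:count} with $T_0=\emptyset$, and note that $a\beta^a\sigma\kappa^{1-a}\le\sigma\beta4^{1-a}$. The expected number of elements deleted on their account is at most
\[
\sigma\beta\Bigl(\sum_{a\ge1}4^{1-a}+2^t\sum_{a>t}4^{1-a}\Bigr)\le2\sigma\beta\le\sigma\kappa .
\]
Since $\E|L\cap C|=\sigma|C|$, we get $\E|J_L|\ge\sigma(6|C|/7-\kappa)$.
\end{proof}

\subsection{A monotone density test}\label{sec:density}

From now on, $k$ is sufficiently large. We fix the following parameters, with no attempt to optimize them:
\[
N=k^{400},\quad m=k^{476},\quad u=m/k^2,\quad j=m/k^5,\quad
\kappa=k^8,\quad\sigma=k^{-32},\quad\Delta=5\sqrt{Nm}=5k^{438}.
\]
Notice that $\Delta/\sigma+\kappa\le j$. By a \emph{graph} $G$ we mean a list of $m$ edges, indexed by $[m]$, between two sides of $N$ vertices each. For a vertex set $S$, let $G[S]\subseteq[m]$ be the set of edges with both endpoints in $S$. The next two lemmas are proved in \sref{app:density}.

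\begin{lemma}\label{lem:test}
There are monotone Boolean functions $g_G$ on the subsets of $[m]$, with $g_G(Y)$ computable from $(G,Y)$ in time $k^{O(1)}$, such that for every graph $G$:
\begin{enumerate}[(a)]
\item $g_G(Y)=1$ for at least half of the sets $Y$ of size $u$;
\item if $g_G(Y)=1$, then $|Y\cap G[S]|\ge\frac um|G[S]|-\Delta$ for every vertex set $S$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:host}
There is a graph $G^*$ such that, for a $k^{-16}$-random vertex set $S$, the set $L=G^*[S]$ satisfies \eqref{eq:spread} with $t=k$.
\end{lemma}

Let $g=g_{G^*}$, regarded as a function of atoms $y_1,\dots,y_m$. Let $\cY$ be the family of sets of size $u$ accepted by $g$. For disjoint $Y,F\subseteq[m]$, write $\langle Y,F\rangle$ for the assignment that makes the atoms in $Y$ true, leaves those in $F$ unassigned, and makes all others false. For $Y\in\cY$, this assignment entails $g$ whatever $F$ is. With a small formula, however, verification typically requires almost all the false atoms to be assigned.

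\begin{lemma}\label{lem:free}
Let $\Gamma'$ be an NNF formula for $g$ with at most $2^k$ nodes. For $Y\in\cY$, let $F(Y)$ be a largest set such that $\langle Y,F(Y)\rangle$ verifies $\Gamma'$. Then the average of $|F(Y)|$ over $\cY$ is at most $2m/k^2$.
\end{lemma}

\begin{proof}
Fix $W\subseteq[m]$ of size $u+j$. In $\Gamma'$, replace $y_e$ by $0$ and $\neg y_e$ by $1$ for $e\notin W$, and replace $\neg y_e$ by $0$ for $e\in W$. Let $D_W$ be the dual of the resulting monotone circuit. For $J\subseteq W$,
\[
D_W(J)=0\quad\Longleftrightarrow\quad\langle W\setminus J,J\rangle\text{ verifies }\Gamma'.
\]
In particular, $g(W\setminus J)=1$ for every zero $J$.

Let $L$ be as in Lemma~\ref{lem:host}, and apply Theorem~\ref{th:containers} to $D_W$ and $L\cap W$, with $t=k$. The number of containers is at most $2^{O(m\log m/k^6)}\le2^j$. For a container $C$, take the zeros $J_L\subseteq L\cap W$ given by that theorem. Lemma~\ref{lem:test}(b), applied to $W\setminus J_L$, gives
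\[
|W\cap L|-|J_L|\ge\tfrac um|L|-\Delta .
\]
Taking expectations, we get $\sigma(u+j)-\E|J_L|\ge\sigma u-\Delta$. Hence $\sigma(|C|/2-\kappa)\le\sigma j+\Delta$, and so $|C|\le4j$. It follows that $D_W$ has at most $2^{5j}$ zeros.

Call $Y\in\cY$ \emph{loose} if $|F(Y)|\ge m/k^2=k^3j$. For a loose $Y$, there are at least $\binom{k^3j}{j}\ge k^{3j}$ sets $J\subseteq F(Y)$ of size $j$. Each of them is a zero of $D_W$ for $W=Y\cup J$, and the pair $(W,J)$ determines $Y$. Since $\binom m{u+j}\le\binom mu(m/u)^j=\binom muk^{2j}$, the number of loose sets is at most
\[
\binom m{u+j}\frac{2^{5j}}{k^{3j}}\le\binom mu\Bigl(\frac{32}k\Bigr)^j\le2|\cY|\Bigl(\frac{32}k\Bigr)^j\le\frac{|\cY|}{k^2}.
\]
Thus the loose sets contribute at most $m/k^2$ to the average, and so do the others.
\end{proof}

\subsection{From unassigned atoms to the size of covers}

We now replace each $y_e$ by a disjunction of short parities. This keeps the prime implicants short, and it provides many models to be covered.

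\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{The formula.} Use $n_0=2m\lceil\log N\rceil$ \emph{graph atoms} to describe a graph $G$, reading vertex numbers modulo $N$. Let $r=\lfloor(n-n_0)/(mk^2)\rfloor$. Arrange $n'=mrk^2$ further atoms into $m$ \emph{groups}, each made of $r$ \emph{blocks} of $k^2$ atoms. The remaining atoms are unused. For $c$ large enough, $n'\ge(1-1/k^2)n$. For a total assignment $\eta$, let $Y(\eta)\subseteq[m]$ be the set of groups that have a block of odd parity. We let
\[
\varphi(\eta)=g_G(Y(\eta)).
\]
By Lemma~\ref{lem:test}, such a formula can be built in time $n^{O(1)}$. Notice that the construction does not need to know $G^*$.

\emph{Proof of (a).} Let $\mu$ be an implicant. Let $\mu'\subseteq\mu$ keep the literals on graph atoms and, for each group in which $\mu$ fully assigns some block with odd parity, one such block. Let $\eta'$ be a total extension of $\mu'$. Extend $\mu$ to a total $\eta$ that describes the same graph as $\eta'$ and gives even parity to every block not fully assigned by $\mu$. Then $\eta$ is a model and $Y(\eta)\subseteq Y(\eta')$. By monotonicity, $\eta'$ is a model, so $\mu'$ is an implicant. Hence every prime implicant has the form of $\mu'$. There are at most $3^{n_0}(1+r2^{k^2})^m\le n^{k^c}$ assignments of this form.

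\emph{Proof of (b).} Consider the assignments that fully describe a graph $G$, assign one odd block in each group of a set $Y$ with $g_G(Y)=1$, and assign nothing else. They form a cover of size at most $n^{k^c}$, and they can be recognized in polynomial time. Apply Lemma~\ref{lem:guess}.

\emph{Proof of (c).} By Theorem~\ref{th:universal}, it suffices to consider $\Gamma$. Fix the graph atoms to describe $G^*$, and fix the unused atoms to false. This increases neither the size of $\Gamma$ nor $\cov(\Gamma)$. Take a smallest cover by verifying assignments. For each model $\eta$, choose a member $\mu_\eta\subseteq\eta$, and let $f(\eta)$ be the number of atoms, out of $n'$, that it leaves unassigned.

Choose independently and uniformly a total assignment $\eta_0$ in which all blocks are even, one atom $A_e$ from each group $e$, and a set $Y\in\cY$. Obtain $\eta$ from $\eta_0$ by flipping $A_e$ for all $e\in Y$. Then $Y(\eta)=Y$, so $\eta$ is a model. Let
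\[
F=\{e\notin Y:A_e\text{ is unassigned in }\mu_\eta\}.
\]
We estimate $\E|F|$ in two ways.

First, condition on $\eta_0$ and on all the $A_e$. Fix every other atom of $\Gamma$ as in $\eta_0$. Rename as $y_e$ the literal of $A_e$ that is false in $\eta_0$, and its complement as $\neg y_e$. The result is an NNF formula $\Gamma'$ for $g$ that does not depend on $Y$. The assignment obtained from $\eta$ by unassigning the atoms $A_e$ with $e\in F$ extends $\mu_\eta$. Hence $\langle Y,F\rangle$ verifies $\Gamma'$, and Lemma~\ref{lem:free} gives $\E|F|\le2m/k^2$.

Second, condition on $Y$ and $\eta$. The atoms $A_e$ with $e\notin Y$ played no role in defining $\eta$, so they are still uniform in their groups. Each group has $rk^2$ atoms, and only $u$ groups lie in $Y$. Hence $\E[\,|F|\mid Y,\eta\,]\ge f(\eta)/(rk^2)-u$.

Together, the estimates give $\E f(\eta)\le rk^2(u+2m/k^2)=3n'/k^2$. By Markov's inequality, $f(\eta)\le6n'/k^2$ with probability at least $1/2$. Given $Y$ and the $A_e$, the assignment $\eta$ is uniform on a set of size $2^{n'-mr}$. So each of its values has probability at most $2^{-(1-1/k^2)n'}$. A fixed partial assignment with at most $6n'/k^2$ unassigned atoms is therefore extended by $\eta$ with probability at most $2^{-(1-7/k^2)n'}$. We conclude that
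\[
\cov(\Gamma)\ge\tfrac12\,2^{(1-7/k^2)n'}\ge2^{(1-8/k^2)n-1}\ge2^{(1-1/k)n}.\qedhere
\]
\end{proof}

\begin{remark}
The quasi-polynomial bound on the number of prime implicants cannot be made polynomial. A polynomial-size cover, written as a DNF and converted by $\PG$, is itself a polynomial-size checkable encoding. Part (b) shows that some restriction on the encodings is also necessary.
\end{remark}

\section{The limits of checkable encodings for disjoint enumeration}\label{sec:disjoint}

The small cover in Theorem~\ref{th:main} is not disjoint. In this section, we show that checkable encodings can also miss a small disjoint cover.

\subsection{A lower bound}\label{sec:disjointlb}

\begin{theorem}\label{th:disjoint}
There is a constant $c$ such that, for all integers $k\ge c$ and $n\ge k^c$, one can construct in time $n^{O(1)}$ a formula $\varphi$ on $n$ atoms with the following properties:
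\begin{enumerate}[(a)]
\item $\varphi$ has a disjoint cover of size at most $n^{k^c}$, whose members verify an encoding of size $n^{O(1)}$;
\item every NNF formula $\Gamma\equiv\varphi$ of size at most $2^k$ has $\cov(\Gamma)\ge2^{\sqrt n/k^c}$. The same bound holds for every $w$-checkable encoding $\psi$ of $\varphi$ with $c_0(w+1)\log|\psi|\le k$.
\end{enumerate}
\end{theorem}

Let $q$ be a prime with $k^4\le q\le2k^4$. Let $\F$ be the field with $q^3$ elements, and let $\Tr:\F\to\F_q$ be the trace. A \emph{point} is a pair $(x,z)\in(\F\setminus\{0\})\times\F$. Points with the same $x$ form a \emph{row}. Points with the same $x$ and the same $\Tr z$ form a \emph{cell}, so each cell has $q^2$ points. A \emph{transversal} is a set with exactly one point in each cell. Let $\cP$ be the set of polynomials over $\F$ of degree at most $2k$ with zero constant term. For $P\in\cP$, let $L_P=\{(x,P(x)):x\ne0\}$. The next lemma is proved in \sref{app:poly}.

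\begin{lemma}\label{lem:poly}
For sufficiently large $k$:
\begin{enumerate}[(a)]
\item for distinct $P,P'\in\cP$, the sets $L_P$ and $L_{P'}$ contain different points of a common cell;
\item given a set with at most one point in each cell, one can decide in time $k^{O(1)}$ whether it contains some $L_P$;
\item no monotone circuit with at most $2^k$ nodes accepts at least half of the sets $L_P$ and rejects every transversal that contains no $L_P$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:disjoint}]
\emph{The formula.} Let $r=\lfloor\sqrt n/q^4\rfloor$. Create $r$ vertices for each point, called its \emph{copies}. Each cell then has $q^2r$ vertices. Introduce one atom for each pair of vertices of the same cell, giving the direction of an edge between them. This uses at most $q^4(q^2r)^2\le n$ atoms. A total assignment defines a tournament on each cell, and a tournament has at most one sink. Call a point \emph{selected} if one of its copies is a sink. Let $\varphi$ state that the set of selected points contains some $L_P$. By Lemma~\ref{lem:poly}(b), it can be built in time $n^{O(1)}$.

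\emph{Proof of (a).} Choose $P\in\cP$ and one copy of each point of $L_P$, and take the literals that make these copies sinks. We call such an assignment a \emph{term}. The terms form a cover of size at most $q^{6k}r^{q^3}\le n^{k^c}$. Two distinct terms require two different sinks in some cell. This is immediate if they have the same $P$, and follows from Lemma~\ref{lem:poly}(a) otherwise. Hence the cover is disjoint. Terms can be recognized in polynomial time, so Lemma~\ref{lem:guess} gives the encoding.

\emph{Proof of (b).} By Theorem~\ref{th:universal}, it suffices to consider $\Gamma$. Fix the unused atoms to false. Suppose that $\Gamma$ has a cover by at most $2^{r/8-2}$ verifying assignments, and choose a member $\mu_\eta\subseteq\eta$ for each model $\eta$.

Choose independently and uniformly a total assignment $\eta_0$, one \emph{representative} copy of each point, and $P\in\cP$. Let $\lambda$ be the term given by $P$ and the representatives of its points. Obtain $\eta$ by overwriting $\eta_0$ with $\lambda$. Call an edge \emph{extra} if it is assigned by $\mu_\eta$ but not by $\lambda$.

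Given $\lambda$, the assignment $\eta$ is a uniform extension of $\lambda$. It extends a fixed assignment with at least $r/8$ edges outside $\lambda$ with probability at most $2^{-r/8}$. Thus, with probability at least $3/4$, there are fewer than $r/8$ extra edges. They then have fewer than $r/4$ endpoints, and none of these is a sink of $\lambda$. Given $\lambda$ and $\eta$, the representatives of the points outside $L_P$ are still uniform. So each such endpoint is a representative with probability at most $1/r$. Hence, with probability at least $1/2$, no extra edge touches a representative. Fix $\eta_0$ and the representatives so that this holds for at least half of the polynomials $P$.

We turn $\Gamma$ into a monotone circuit $D$ with a variable $y_p$ for each point $p$, by replacing its literals as follows:
\begin{itemize}
\item an edge that touches no representative is fixed as in $\eta_0$;
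\item an edge that touches exactly one representative is fixed to point to it;
\item for an edge between two representatives, the literal saying that it points to the representative of $p$ is replaced by $y_p$.
\end{itemize}
For at least half of the polynomials $P$, all literals of $\mu_\eta$ become true on input $L_P$, and so $D(L_P)=1$.

Now let $J$ be a transversal with $D(J)=1$. The literals that become true on input $J$ are consistent, since $J$ has only one point in each cell. They verify $\Gamma$, and they make the representative of each point of $J$ a sink. Any total extension of them is therefore a model whose set of selected points is exactly $J$. Hence $J$ contains some $L_P$. This contradicts Lemma~\ref{lem:poly}(c). Thus $\cov(\Gamma)>2^{r/8-2}\ge2^{\sqrt n/k^c}$, for $c$ large enough.
\end{proof}

\subsection{A barrier to stronger bounds}

With $k=\lceil\log^2n\rceil$, Theorem~\ref{th:disjoint} gives a quasi-polynomial disjoint cover and a lower bound of $2^{\sqrt n/\mathrm{polylog}\,n}$. The next theorem explains the square root.

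\begin{theorem}\label{th:barrier}
Assume $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. Let $\varphi$ be a formula of size $s$ on $n$ atoms with a disjoint cover of size $M\ge1$. Then $\varphi$ has a checkable encoding of size $(s+n)^{O(1)}$ that has a disjoint cover by at most $(n+1)^{2\sqrt n\ln M+2}$ verifying assignments.
\end{theorem}

\begin{proof}
We first build a small decision tree for $\varphi$. Call a member of the cover \emph{live} if it is consistent with the answers obtained so far. Suppose that $h\ge2$ members are live. For a literal $\ell$ on an unqueried atom, let $h_\ell$ be the number of live members containing it. Any two live members conflict on an unqueried atom, so $\sum_\ell h_\ell h_{\neg\ell}\ge h(h-1)$. Hence some $\ell$ has $h_\ell\ge h/(2\sqrt n)$, and we query it. If only one member is live, we query its remaining literals. We stop when no member is live or one is satisfied.

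While $h\ge2$, each answer ``false'' removes at least a fraction $1/(2\sqrt n)$ of the live members. So a path has at most $2\sqrt n\ln M+2$ such answers in total. A path has length at most $n$ and is determined by the positions of these answers. The tree therefore has at most $(n+1)^{2\sqrt n\ln M+2}$ leaves.

Given $\varphi$ and $\mu$, a recursion of depth $n$ computes in polynomial space the value of $\varphi$ if it is constant under $\mu$, and otherwise the first query of a decision tree with the fewest leaves. By assumption, this function has polynomial-size circuits. Chain $n+1$ copies to follow an optimal tree, keeping one state bit for each literal. If $\ell$ is a literal of the atom $A$, its bit $b_\ell$ is updated to $b_\ell\vee(s_A\wedge\ell)$, where $s_A$ says that $A$ is the current query.

The resulting formula is equivalent to $\varphi$. Under the assignment of an accepting leaf, every queried atom is assigned, so all state bits simplify to constants in turn. Hence these assignments verify the formula, and they form a disjoint cover. Apply Fact~\ref{fact:mss}.
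\end{proof}

Consequently, a lower bound of $2^{\sqrt n(\log n)^{\omega(1)}}$ against polynomial-size checkable encodings, for polynomial-size formulas with quasi-polynomial disjoint covers, would prove $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.

\section{Related work}\label{sec:related}

\paragraph{Verification and entailment.}
Sebastiani~\cite{Seb} analyzed the two notions, showed that the standard CNF transformations do not reconcile them, and argued for using entailment in enumerators. Entailment-based procedures appear in~\cite{MSB,FNSS}. Theorem~\ref{th:main} shows that their advantage in output size cannot always be obtained by a polynomial-size rewriting followed by one of those transformations.

\paragraph{The complexity of CNF encodings.}
Bessiere et al.~\cite{BKNW} related unit propagation to monotone circuits, and derived lower bounds on encodings that detect all \emph{inconsistent} partial assignments (see also~\cite{GK}). Theorem~\ref{th:universal} adapts their simulation to satisfying assignments, and needs a guarantee on total assignments only. Krapivin, Przybocki and Subercaseaux~\cite{KPS} study the least number of clauses of an unrestricted encoding.

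\paragraph{Hazards and negation width.}
An implicant that does not verify a circuit is known as a hazard. Ikenmeyer et al.~\cite{IKL} and Jukna~\cite{Juk} proved lower bounds for hazard-free circuits by reduction to monotone circuits. Our circuit $D_W$ is a form of the hazard derivative of~\cite{IKL}. Jukna and Lingas~\cite{JL} consider NNF circuits of \emph{negation width} $w$, in which no consistent term of the syntactic expansion has more than $w$ negative literals. Their reduction to monotone circuits loses a factor of roughly $\min\{w^d,d^w\}$, where $d$ is the largest length of a prime implicant, and is thus aimed at small $w$. Lemma~\ref{lem:free} shows that the monotone function $g$, which has polynomial-size circuits, needs negation width at least $m-u-2m/k^2=(1-o(1))m$ in circuits of size up to $2^{m^{1/476}}$.

\paragraph{Containers and approximations.}
Hypergraph containers are due to Balogh, Morris and Samotij~\cite{BMS} and to Saxton and Thomason~\cite{ST}. The potential $P(\cI)$ and phase (i) in the proof of Theorem~\ref{th:containers} come from Campos and Samotij~\cite[Theorems B and E]{CS}. Our addition is phase (ii), in which each error of the approximation method produces a further decrease of the potential. This lets a bound on circuit size take the place of a bound on the size of hyperedges. The usual criteria for monotone lower bounds (e.g.,~\cite{CKR,CFM}) instead work with a fixed distribution of negative inputs.

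\paragraph{Other ingredients.}
In Lemma~\ref{lem:test}, the device that makes an approximately computed value monotone is due to Tardos~\cite{Tar}, and the semidefinite certificate of density follows the approach of Alon and Naor~\cite{AN}. Graphs of polynomials have been used for monotone lower bounds since Andreev~\cite{And} (see also~\cite{AB,CKR}). Sinks of tournaments serve as disjoint subcubes in~\cite{CMS}. The decision tree in Theorem~\ref{th:barrier} is built in the style of~\cite{EH}, and the count of conflicting pairs also appears in~\cite{CIR}.

\section{Conclusions and future work}\label{sec:conclusions}

Up to rewriting and a polynomial increase in size, NNF followed by the Plaisted--Greenbaum transformation is the best checkable encoding for verification-based enumeration. Even so, polynomial-size checkable encodings may need $2^{n-o(n)}$ assignments for formulas with only quasi-polynomially many prime implicants. To obtain a short output from a small encoding of these formulas, one must give up either verification or checkability. Since Boolean formulas are also SMT formulas, the lower bounds apply to AllSMT as well.

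The results are asymptotic. The exponents in our constructions are far too large for experiments, and it would be useful to find the same behavior in smaller or more natural formulas. Two further questions remain open. The first is whether Theorem~\ref{th:main} extends to encodings whose residuals on non-models have polynomial-size resolution refutations of unrestricted width. The second is whether a polynomial-size formula with a disjoint cover of size $2^{o(n)}$ can force $2^{n-o(n)}$ assignments on every polynomial-size checkable encoding. Theorem~\ref{th:barrier} poses no obstacle to this.

\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Lemmas~\ref{lem:approx} and~\ref{lem:moment} in \sref{sec:monotone}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Process the nodes from the leaves to the output. Once $\cU_v$ is defined, let $\cV_v\subseteq\cU_v$ be the up-set generated by its minimal members of size at most $t$. For a leaf, start with the up-set $\cU$ of the inputs that it accepts. For $v=v_1\vee v_2$, start with $\cU=\cV_{v_1}\cup\cV_{v_2}$. For $v=v_1\wedge v_2$, start with $\cU=\cV_{v_1}\cap\cV_{v_2}$. In all cases, $\cU$ is generated by small sets.

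While $\cU$ has a forcing set $T$, list the pair $(\cU,T)$, and then add all supersets of $T$ to $\cU$. Let $\cU_v$ be the final result. Each of the at most $(|W|+1)^{2t}$ small sets is used at most once per node. This proves the bound on the list, and (a).

For (b), suppose that no listed pair has $T\subseteq J$ and $J\notin\cU$. Then no enlargement changes whether $J$ is a member. By induction, $J\in\cU_v$ implies that $v$ accepts $J$. In particular, $J\in\cU_o$ implies $D(J)=1$.

For (c), suppose that $L$ contains no minimal member of size greater than $t$ of any $\cU_v$. Then $L\in\cU_v$ implies $L\in\cV_v$. By induction, $L\in\cV_v$ whenever $v$ accepts $L$. Hence $D(L)=1$ implies $L\in\cU_o$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $\beta=4t/\tau$. Take an inclusion-maximal $T\supseteq T_0$ that is contained in more than $\beta^{a-|T|}$ members of $\cM$. A set of size $a$ lies in at most one member, so $h=a-|T|\ge1$. We have $|\cS|>\beta^h$. By maximality, each nonempty set $Z$ lies in at most $\beta^{h-|Z|}\le|\cS|\beta^{-|Z|}$ members of $\cS$.

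Let $X$ be the number of members of $\cS$ contained in $I$. Then $\E X\ge\frac34\tau^h|\cS|$. Grouping the pairs $S,S'\in\cS$ by $Z=S\cap S'$, we get
\[
\E X^2\le\sum_{S\in\cS}\sum_{Z\subseteq S}|\cS|\beta^{-|Z|}\tau^{2h-|Z|}
=\tau^{2h}|\cS|^2\Bigl(1+\frac1{4t}\Bigr)^h\le2\tau^{2h}|\cS|^2 .
\]
Therefore $\Pr[X>0]\ge(\E X)^2/\E X^2\ge9/32>1/4$.
\end{proof}

\subsection{Proofs for Lemmas~\ref{lem:test} and~\ref{lem:host} in \sref{sec:density}}\label{app:density}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $e_1,e_2$ be the endpoints of the edge $e$. Let $\mathcal K$ be the set of symmetric positive semidefinite matrices, indexed by the $2N$ vertices, with all entries in $[0,1]$. Define
\[
\nu(Y)=\max_{X\in\mathcal K}\ \sum_{e\in[m]}\Bigl(\frac um-\mathbf 1_Y(e)\Bigr)X_{e_1e_2}.
\]
Since the entries are nonnegative, $\nu$ does not increase when $Y$ grows.

The convex set $\mathcal K$ is bounded, and membership in it is decidable in polynomial time. It contains the Frobenius ball of radius $1/3$ around the matrix with $2/3$ on the diagonal and $1/3$ elsewhere. By the ellipsoid method~\cite[Chapter 4]{GLS}, a linear function can be maximized over such a set, up to a prescribed additive error, in polynomial time. So we can deterministically compute a number $\tilde\nu(Y)$ within $1/(2m)$ of $\nu(Y)$. Put
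\[
g_G(Y)=1\quad\Longleftrightarrow\quad\tilde\nu(Y)-|Y|/m\le4\sqrt{Nm}.
\]
When an element is added to $Y$, the value $\tilde\nu(Y)$ increases by at most $1/m$, and $|Y|/m$ increases by exactly $1/m$. Hence $g_G$ is monotone.

If $g_G(Y)=1$, then $\nu(Y)\le4\sqrt{Nm}+2\le\Delta$. Taking $X=\mathbf 1_S\mathbf 1_S^{\mathsf T}$ proves (b).

For (a), let $Y$ be a uniformly random set of size $u$. Fix a sign $\xi_v\in\{-1,1\}$ for each vertex. Hoeffding's inequality for sampling without replacement~\cite{Hoe} says that a sum of $u$ sampled values from $[-1,1]$ falls below its mean by at least $\delta$ with probability at most $e^{-\delta^2/(2u)}$. Hence
\[
\Pr\Bigl[\sum_e\Bigl(\frac um-\mathbf 1_Y(e)\Bigr)\xi_{e_1}\xi_{e_2}\ge2\sqrt{Nu}\Bigr]\le e^{-2N}.
\]
Since $4^Ne^{-2N}\le1/2$, for at least half of the sets $Y$ this sum is below $2\sqrt{Nu}$ for all choices of signs. Grothendieck's inequality (see~\cite{AN}) states that, for a real matrix $(c_{ab})$ and vectors $x_a,y_b$ of norm at most $1$,
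\[
\sum_{a,b}c_{ab}\langle x_a,y_b\rangle\le2\max_{\xi_a,\zeta_b\in\{-1,1\}}\sum_{a,b}c_{ab}\xi_a\zeta_b .
\]
Every $X\in\mathcal K$ is the Gram matrix of such vectors, and $G$ is bipartite. So these sets have $\nu(Y)\le4\sqrt{Nu}$, and hence $g_G(Y)=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:host}]
Include each of the $N^2$ possible edges independently with probability $p=2m/N^2$. With probability $1-o(1)$, there are at least $m$ edges. For $3\le v\le k+1$, the expected number of sets of $v$ vertices that span at least $2v-2$ edges is at most
\[
(2N)^v(v^2p)^{2v-2}=2N(2Nv^4p^2)^{v-1}\le2k^{400}(128k^{-244})^{v-1}.
\]
The sum over $v$ is $o(1)$. Take an outcome with at least $m$ edges and no such vertex set, and let $G^*$ consist of $m$ of its edges.

Let $T$ be a set of edges of $G^*$ with $1\le|T|\le2k$, and let $v$ be its number of endpoints. We claim that $|T|\le2v-3$. This is clear for $v=2$. For $v\ge3$, the inequality $|T|\ge2v-2$ would imply $v\le k+1$ and give an excluded vertex set. Thus
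\[
\Pr[T\subseteq L]=k^{-16v}\le k^{-8(|T|+3)}=\sigma\kappa^{1-|T|},
\]
with equality when $|T|=1$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:poly} in \sref{sec:disjointlb}}\label{app:poly}

\begin{proof}
(a) The polynomial $R=P-P'$ has degree $d$ with $1\le d\le2k<q$. Weil's bound~\cite[Theorem 5.38]{LN} applies, since $d$ is coprime to $q$. It gives $|\sum_x\chi(R(x))|\le(d-1)q^{3/2}$ for every nontrivial additive character $\chi$ of $\F$. Averaging over the characters $z\mapsto\exp(2\pi i\,a\Tr(z)/q)$ with $a\in\F_q$, we see that at least $q^2-2kq^{3/2}>2k$ elements $x$ satisfy $\Tr R(x)=0$. One of them is not a root of $R$, and in particular it is nonzero. For this $x$, the points $(x,P(x))$ and $(x,P'(x))$ are different and lie in the same cell.

(b) Given $h$ points of $\F^2$, the algorithm of Guruswami and Sudan~\cite{GS} lists all polynomials of degree at most $d$ that pass through more than $\sqrt{dh}$ of them, in time polynomial in $h$ and $|\F|$. Here $h\le q^4$ and $d=2k$, and the required agreement $q^3-1$ exceeds $\sqrt{2kq^4}$.

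(c) Suppose that $D$ is such a circuit. Let $I$ be a uniformly random transversal, and apply Lemma~\ref{lem:approx} with $t=k$ and $\theta=1-(3/4)^{k^2}$. We have $\Pr[D(I)=1]\le|\cP|\,q^{-2(q^3-1)}=o(1)$. For a listed pair $(\cU,T)$, the event that $T\subseteq I$ and $I\notin\cU$ has probability at most $1-\theta$. There are $2^{O(k\log k)}$ listed pairs. By Lemma~\ref{lem:approx}(b), $\Pr[I\in\cU_o]=o(1)$, so $\emptyset\notin\cU_o$.

Call a set \emph{thin} if it has at most one point in each row. Let $\tau=1/(k^2q^2)$ and $\beta=4k/\tau=4k^3q^2$. We claim that each $\cU_v$ has at most $\beta^a$ thin minimal members of size $a$. Otherwise, Lemma~\ref{lem:moment} with $T_0=\emptyset$ gives a small set $T\notin\cU_v$ and a family $\cS$ of thin sets, such that $T\cup S\in\cU_v$ for all $S\in\cS$. A $\tau$-random set contains a member of $\cS$ with probability greater than $1/4$. By taking the union of $k^2$ independent copies, we see that a $q^{-2}$-random set does so with probability at least $\theta$.

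Now replace, one cell at a time, the $q^{-2}$-random subset of the cell by a single uniform point. Fix the contents of the other cells. Since the members of $\cS$ are thin, the event either holds already, or holds exactly when the content of this cell meets some set $Z$. In the second case, its probability changes from $1-(1-q^{-2})^{|Z|}$ to $|Z|q^{-2}$, which is no smaller. Hence $I$ contains a member of $\cS$ with probability at least $\theta$. So $T$ is forcing for $\cU_v$, a contradiction. This proves the claim.

For uniform $P\in\cP$, the values of $P$ at any $2k$ distinct nonzero elements are independent and uniform. So a thin set of size $a\le2k$ is contained in $L_P$ with probability $q^{-3a}$, and a set that is not thin never is. Since $\beta/q^3\le4/k\le1/8$, Lemma~\ref{lem:approx}(c) gives
\[
\Pr[D(L_P)=1]\le\sum_{a\ge1}8^{-a}+2^k\sum_{a>k}8^{-a}<\frac12,
\]
which contradicts the choice of $D$.
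\end{proof}

\end{document}
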